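# A Carnot Bound for Classical Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution $p_{XYZ}$ has reversible secrecy when its distillable key $K_D$ equals its key cost $K_C$. In this letter we ask how close to reversible a distribution can be when the honest parties' correlations are noisy. Noise is measured by the Birkhoff contraction coefficient $\tau$ of $p_{XY}$. For all finite distributions and unlimited two-way communication, we prove that $K_D\le\log_2(1+\tau)\,H(X|Z)$. Among distributions with $K_C=H(X|Z)>0$, the supremum of the efficiency $K_D/K_C$ is exactly $\log_2(1+\tau)$ for each $0<\tau<1$. For arbitrary finite distributions under one-way distillation, the efficiency is at most $2\tau/(1+\tau)$. This determines the least possible fraction of lost key in that setting to within a factor $\log_2e$.

---

Secret correlations can be treated as a resource in much the same way as entanglement [1]. Alice ($X$), Bob ($Y$) and an eavesdropper Eve ($Z$) share many copies of a distribution $p_{XYZ}$, and the honest parties act by local operations and public communication (LOPC). They can extract secret bits at the rate $K_D$ [2,3], and they can prepare the distribution from secret bits at the rate $K_C\ge K_D$ [4].

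Chitambar, Fortescue and Hsieh [5] read this inequality as a second law and asked when it is an equality. They characterized the reversible distributions in which one honest party holds a bit. Their converse rests on a strict inequality from Ref. [6], so it shows that key is lost without saying how much. The efficiency $K_D/K_C$ is now known to vanish for some distributions [7]. On the quantum side, every entangled state of full rank is known to be irreversible [8].

The thermodynamic reading suggests a quantitative question. Carnot's theorem bounds the efficiency of an engine in terms of its baths, whatever the working substance. Can the efficiency of the secrecy cycle be bounded in terms of the noise between Alice and Bob, whatever Eve knows?

To measure this noise, delete the zero rows and columns of the matrix $p_{XY}$ and set
$$
\theta=\max_{x,x',y,y'}\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)},\qquad \tau=\frac{\sqrt\theta-1}{\sqrt\theta+1}. \tag{1}
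$$
If a zero entry remains, we set $\tau=1$. The number $\tau$ is Birkhoff's contraction coefficient [9]. It vanishes for independent variables and equals $1-2\epsilon$ for a binary symmetric channel with error $\epsilon<1/2$. The closest earlier use of it in key agreement is by Gohari, Günlü and Kramer [10]. Extending work of Maurer and Wolf [11], they use cross ratios to decide when $K_D$ is positive.

We show that $\tau$ also limits the size of $K_D$. The elementary bound $K_D\le H(X|Z)$ improves by the factor $\log_2(1+\tau)$, for all finite alphabets and any number of rounds (Theorem 1). For distributions with $K_C=H(X|Z)$ this bounds the efficiency, and a family in which Alice holds a bit shows that the factor is optimal (Theorem 2). Neither the intrinsic information [11] nor the stronger bound of Gohari and Anantharam [12] yields any factor below one that depends only on $\tau$ (Proposition 1).

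Without the assumption on $K_C$, we bound the efficiency when distillation is one-way, or when Bob's variable is noisy relative to Alice and Eve together (Theorem 3). We do not settle the case of arbitrary distributions under two-way distillation.

***Key Rates and Cross Ratios.*** All alphabets are finite, logarithms are in base two, and $h$ is the binary entropy. We write
$$\eta(\tau)=\log(1+\tau).$$
Concavity gives $\eta(\tau)\ge\tau$ on $[0,1]$. We also use the fact that $\theta$ cannot increase when rows or columns are replaced by nonnegative combinations of rows or columns. This follows by summing the inequalities $p(x,y)p(x',y')\le\theta\,p(x,y')p(x',y)$.

An LOPC protocol on $n$ copies, with private randomness allowed, produces a transcript $M$ and keys $K_A,K_B$ of length $O(n)$. A rate $R$ is achievable if $\Pr[K_A\ne K_B]\to0$ and $H(K_B|MZ^n)\ge nR-o(n)$, and $K_D$ is the supremum of these rates. Each message depends only on the speaker's data and the earlier messages. Hence the protocol has the standard product form
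$$
\Pr[m,j,k\,|\,x^n,y^n,z^n]=a(m,j|x^n)\,b(m,k|y^n), \tag{2}
$$
where $j,k$ are the two key values and $a,b\ge0$.

Let $K_\to$ denote the larger of the two one-way key rates. We rely on the following formulas.

**Lemma 1** (Ahlswede and Csiszár [3]; Winter [13]). *The key rate with communication only from Bob to Alice is*
$$
\max_{UV-Y-XZ}\; I(V:X|U)-I(V:Z|U). \tag{3}
$$
*The key cost is*
$$
K_C=\min I(XY:W|\overline Z), \tag{4}
$$
*where the minimum is over Markov chains $XY-Z-\overline Z$ and $X-W\overline Z-Y$.*

Taking $\overline Z=Z$ and $W=X$ gives $K_C\le H(X|Z)$. Thus $H(X|Z)$ is the cost of the simplest formation protocol.

***How much of $H(X|Z)$ can be distilled?*** Noise prevents Alice's prediction of Bob's key from depending sharply on any one of her symbols. By Eq. (2), this remains true after any public discussion. The next lemma limits the entropy of a key that can be predicted in such a way. It assumes no independence between the symbols, which is what allows us to condition on an arbitrary transcript.

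**Lemma 2.** *Let $A=(A_1,\dots,A_n)$ range over a product set, and let $K$ have any joint distribution with $A$. Let $1\le\theta_i<\infty$, and let $Q(k|a)>0$ be a channel such that, for all $a,a',k,k'$,*
$$
Q(k|a)\,Q(k'|a')\le Q(k|a')\,Q(k'|a)\prod_{i:\,a_i\ne a_i'}\theta_i . \tag{5}
$$
*Then, with $\tau_i$ obtained from $\theta_i$ as in Eq. (1),*
$$
H(K)+\mathbb E\log Q(K|A)\le\sum_i\eta(\tau_i)\,H(A_i). \tag{6}
$$

*Proof.* By continuity we may assume $\theta_i>1$. Put $\kappa_i=\theta_i^{-1/2}$ and $\kappa(a,a')=\prod_{i:a_i\ne a_i'}\kappa_i$.

Let $(A,A')$ be any exchangeable pair with the given marginal $p_A$. Draw $K$ from $A$ and $K'$ from $A'$, independently, using the true channel $p_{K|A}$. Gibbs' inequality and data processing give
$$
H(K)+\mathbb E\log Q(K|A')\le I(K:A')\le I(A:A').
$$
Exchangeability and Eq. (5) give
$$
\mathbb E\log\frac{Q(K|A)}{Q(K|A')}=\frac12\,\mathbb E\log\frac{Q(K|A)\,Q(K'|A')}{Q(K|A')\,Q(K'|A)}\le-\mathbb E\log\kappa(A,A').
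$$
Adding the two inequalities, we obtain
$$
H(K)+\mathbb E\log Q(K|A)\le\mathbb E\log\frac{p(A,A')}{p(A)\,p(A')\,\kappa(A,A')}. \tag{7}
$$

We now choose the pair. Given $A$, form $S$ by independently replacing each $A_i$ with an erasure symbol $\perp$, with a probability $\xi_i(A_i)$ to be specified. Let $A'$ be a conditionally independent copy of $A$ given $S$. Then
$$p(a,a',s)=p(a)\,p(a')\,p(s|a)\,p(s|a')/p(s).$$

The kernel $\kappa$ factors over the same symbols. Set $\phi_i(\perp|a_i)=\sqrt{\kappa_i}$, $\phi_i(a_i|a_i)=\sqrt{1-\kappa_i}$, and $\phi_i=0$ otherwise. With $\phi=\prod_i\phi_i$, we have
$$\kappa(a,a')=\sum_s\phi(s|a)\,\phi(s|a').$$
The log-sum inequality, applied to the sum over $s$ for each $(a,a')$, bounds the right side of Eq. (7) by
$$
\mathbb E\log\frac{p(S|A)\,p(S|A')}{p(S)\,\phi(S|A)\,\phi(S|A')}=H(S)+2\,\mathbb E\log\frac{p(S|A)}{\phi(S|A)}.
$$
Both $p(s|a)$ and $\phi(s|a)$ are products over $i$, and $H(S)\le\sum_iH(S_i)$. This expression is therefore at most $\sum_ic_i$, where
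$$
c_i=H(S_i)+2\,\mathbb E\log\frac{p(S_i|A_i)}{\phi_i(S_i|A_i)}. \tag{8}
$$
Each $c_i$ depends only on the marginal of $A_i$ and on $\xi_i$. In Section A of the Supplemental Material we choose $\xi_i$ so that $c_i\le\eta(\tau_i)H(A_i)$. ∎

The right side of Eq. (7) has the form of the expurgated exponent of channel coding [14], where positivity of the kernel is a familiar route to single-letter expressions [15].

**Theorem 1.** *For every finite $p_{XYZ}$, under unlimited two-way communication,*
$$
K_D\le\log(1+\tau)\,H(X|Z). \tag{9}
$$
*More generally, let $G$ be a function of $Z$, and let $\tau_g$ be the coefficient of $p_{XY|G=g}$. Then*
$$
K_D\le\sum_gp(g)\log(1+\tau_g)\,H(X|Z,G=g). \tag{10}
$$
*The same bounds hold with $X$ and $Y$ exchanged.*

*Proof.* Equation (9) is the case of constant $G$, so we prove Eq. (10). Fix a protocol and a string $z^n$, which determines $g^n$. Let $N=\{i:\tau_{g_i}<1\}$. Fix also a transcript $m$ and Alice's symbols $x_{N^c}$ outside $N$, occurring with positive probability. Let $x_N$ range over the product of the supports of $p_{X|g_i}$ for $i\in N$, and define
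$$
B_k(x_N)=\sum_{y^n}b(m,k|y^n)\prod_{i=1}^np(x_i,y_i|g_i),\qquad Q(k|x_N)=\frac{B_k(x_N)}{\sum_{k'}B_{k'}(x_N)}.
$$
For $i\in N$ the support of $p_{XY|g_i}$ is a rectangle. Hence each $B_k$ is either positive everywhere or zero everywhere, and we discard the values $k$ of the second kind. By Eq. (2), $Q(k|x_N)=\Pr[K_B=k\,|\,m,g^n,x^n]$ whenever the latter is defined.

For any $y^n,y'^n$, applying Eq. (1) at each position where $x_N$ and $x'_N$ differ gives
$$
\prod_ip(x_i,y_i|g_i)\,p(x_i',y_i'|g_i)\le\prod_ip(x_i',y_i|g_i)\,p(x_i,y_i'|g_i)\prod_{i:\,x_i\ne x_i'}\theta_{g_i}.
$$
Multiply by $b(m,k|y^n)\,b(m,k'|y'^n)$ and sum over $y^n,y'^n$. The normalizing factors are the same on both sides, so $Q$ satisfies Eq. (5).

Apply Lemma 2 to $A=X_N$ and $K=K_B$, conditioned on $(z^n,m,x_{N^c})$, and average over $m$ and $x_{N^c}$. The entropy of each $X_i$ averages to at most $H(X|Z=z_i)$. Removing the conditioning on $X_{N^c}$ raises the entropy of $K_B$ by at most $\sum_{i\notin N}H(X|Z=z_i)$, and $\eta(\tau_{g_i})=1$ for these $i$. A final average over $z^n$ yields
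$$
H(K_B|MZ^n)-H(K_B|MG^nX^n)\le n\sum_gp(g)\,\eta(\tau_g)\,H(X|Z,G=g).
$$
By Eq. (2), $K_A$ and $K_B$ are independent given $MG^nX^n$. Thus $H(K_B|MG^nX^n)\le H(K_B|K_A)$, which is $o(n)$ by Fano's inequality. ∎

The conditional form applies directly to the distributions analyzed in Ref. [5]. There, $p_{XYZ}$ is called *block independent* (BI) if, for each $z$, the variables $X$ and $Y$ are independent given their Gács–Körner common part. When $X$ is a bit, this means that for each $z$ either $X$ is a function of $Y$ or the two are independent.

**Corollary 1.** *Let $p_{XYZ}$ be BI with $|\mathcal X|=2$ and $I(X:Y|Z)>0$. Let $E$ be the set of $z$ for which $H(X|Y,Z=z)=0$, and let $\tau_E$ be the coefficient of $p_{XY|Z\in E}$. Then*
$$K_D\le\log(1+\tau_E)\,I(X:Y|Z).$$

*Proof.* Let $G$ merge the values in $E$ and equal $Z$ elsewhere. The unmerged values have $\tau_g=0$, and $I(X:Y|Z)=\sum_{z\in E}p(z)H(X|Z=z)$. Now use Eq. (10). ∎

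***A Class of Optimal Distributions.*** We next show that the factor in Theorem 1 cannot be lowered. Fix $0<\epsilon<1/2$, $0<\sigma\le1$ and $0<t\le1/2$, and define a distribution as follows.

- Alice's variable $X$ is a uniform bit.
- Bob holds $Y=(Y_0,F)$. The bit $Y_0$ is $X$ flipped with probability $\epsilon$, and $F$ is an independent flag with $\Pr[F=1]=t$.
- If $F=1$ and $Y_0=X$, then with probability $\sigma$ Eve receives $Z=*$. In all other cases she receives $Z=X$.

This distribution is BI and has $\tau=1-2\epsilon$. With $u=\sigma(1-\epsilon)$, it satisfies $H(X|Z)=I(X:Y|Z)=tu$.

The copies with $Z=*$ are perfect secret bits, but Alice and Bob cannot tell which copies these are. To first order in $\sigma$, each of them yields one bit and costs $-\log(1-\epsilon)$ bits of error correction. On the other copies, the cost of error correction is repaid by Eve's ignorance of $Y_0$.

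**Theorem 2.** *Fix $0<\tau<1$. Over all finite distributions with coefficient $\tau$ and $K_C=H(X|Z)>0$,*
$$
\sup\frac{K_D}{K_C}=\sup\frac{K_\to}{K_C}=\log(1+\tau).
$$
*Both suprema are approached by BI distributions on alphabets of size $2\times4\times3$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take the family above with $\epsilon=(1-\tau)/2$ and $\sigma<1$. Section B of the Supplemental Material shows that $K_C=H(X|Z)=tu$ for all sufficiently small $t$.

Choose $U=F$ and $V=FY_0$ in Eq. (3). Given $F=1$, Eve receives $*$ with probability $u$. Otherwise she receives $X$, which then differs from $Y_0$ with probability $\epsilon/(1-u)$. Hence
$$
\frac{K_\to}{K_C}\ge\frac1u\left[u+(1-u)\,h\!\left(\frac{\epsilon}{1-u}\right)-h(\epsilon)\right].
$$
The right side does not depend on $t$. As $\sigma\to0$ it tends to
$$1-h(\epsilon)+\epsilon h'(\epsilon)=1+\log(1-\epsilon)=\log(1+\tau).\qquad∎$$

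The same family shows that Eq. (9) and Corollary 1 are sharp. It also shows that Theorem 1 does not follow from the standard upper bounds. The strongest of these is due to Gohari and Anantharam [12] (see also Ref. [16]):
$$
K_D\le\Psi:=\inf_J\Big[I(X:Y|J)+\max_{UV-XY-JZ}\big(I(V:J|U)-I(V:Z|U)\big)\Big]. \tag{11}
$$
It satisfies $\Psi\le I(X:Y\!\downarrow\!Z)\le K_C\le H(X|Z)$, where $I(X:Y\!\downarrow\!Z)=\min_{\overline Z|Z}I(X:Y|\overline Z)$ is the intrinsic information.

**Proposition 1.** *In the family above with $\sigma=1$ and any fixed $\epsilon$, the ratio $\Psi/H(X|Z)$ tends to $1$ as $t\to0$.*

The proof is in Section C of the Supplemental Material. On these distributions Eq. (11) certifies only a vanishing fraction of lost key. Theorem 1 gives $K_D\le\log(2-2\epsilon)\,H(X|Z)$ for every $t$.

***Returning to the Key Cost.*** In general $K_C$ can be much smaller than $H(X|Z)$, because the variable $W$ in Eq. (4) need not determine $X$. To treat such distributions we use a second inequality.

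**Lemma 3.** *Let $X-W-V$ be a Markov chain, and let $Q(v|x)>0$ be any channel whose matrix has coefficient at most $\tau$. Then*
$$
H(V)+\mathbb E\log Q(V|X)\le\frac{\tau}{1+\tau}\,\big[I(X:W)+I(V:W)\big].
$$

*Proof.* We may assume that $p_X$ has full support. Let $r(x,v)=p(x)Q(v|x)$, with second marginal $r_V$, and fix $s>\tau$. We first show that for all $f,g\ge0$,
$$
\mathbb E_r[f(X)g(V)]\le\|f\|_{1+s}\,\|g\|_{1+s}, \tag{12}
$$
with norms taken in $p_X$ and $r_V$. This step is the uniqueness argument for matrix norms used in Ref. [17].

Choose $f,g$ of unit norm that maximize the left side. By the equality case of Hölder's inequality, $f^s\propto\mathbb E_r[g|X]$ and $g^s\propto\mathbb E_r[f|V]$. In particular both functions are strictly positive. Write $\omega(f)=\log(\max f/\min f)$. Birkhoff's theorem [9] states that a positive stochastic matrix with coefficient at most $\tau$ contracts $\omega$ by the factor $\tau$. Therefore
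$$s\,\omega(f)\le\tau\,\omega(g),\qquad s\,\omega(g)\le\tau\,\omega(f).$$
Both functions must be constant, which proves Eq. (12).

We pass to entropies in the usual way for hypercontractive inequalities [18]. Fix $w$, and let $\alpha=p_{X|w}$ and $\beta=p_{V|w}$. Take $f=(\alpha/p_X)^{1/(1+s)}$ and $g=(\beta/r_V)^{1/(1+s)}$, which have unit norm. Jensen's inequality under $\alpha\times\beta$ gives
$$
0\ge\log\mathbb E_r[fg]\ge\mathbb E_{\alpha\times\beta}\log\frac{Q(V|X)}{r_V(V)}-\frac{s}{1+s}\big[D(\alpha\|p_X)+D(\beta\|r_V)\big].
$$
Averaging over $w$, with $d=D(p_V\|r_V)\ge0$, we find
$$
H(V)+\mathbb E\log Q(V|X)+d\le\frac{s}{1+s}\big[I(X:W)+I(V:W)+d\big].
$$
Since $s/(1+s)<1$, we may drop $d$ from both sides. Now let $s\downarrow\tau$. ∎

**Theorem 3.** *Let $p_{XYZ}$ be any finite distribution.*

*(a) The one-way rate satisfies $K_\to\le\dfrac{2\tau}{1+\tau}K_C$.*

*(b) If the minimum in Eq. (4) is attained with $W$ a function of $XY\overline Z$, then $K_\to\le\log(1+\tau)\,K_C$.*

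*(c) Let $\tau'$ be the coefficient of the joint distribution of $Y$ and the pair $XZ$. Then the two-way rate satisfies $K_D\le\dfrac{2\tau'}{1+\tau'}K_C$.*

*Proof.* Each claim is trivial when its coefficient equals one, so assume otherwise. Let $W,\overline Z$ attain the minimum in Eq. (4).

(a) By symmetry it suffices to bound Eq. (3). Generate $UV$ from $Y$, independently of all other variables. Data processing gives $I(V:Z|U)\ge I(V:\overline Z|U)$, so the rate is at most
$$
H(V|U\overline Z)-H(V|UX)=\sum_{u,\bar z}p(u,\bar z)\Big(H(V|u,\bar z)+\mathbb E\big[\log Q_u(V|X)\,\big|\,u,\bar z\big]\Big). \tag{13}
$$
Here $Q_u(v|x)=p(v|x,u)$, restricted to those $v$ with $p(v|u)>0$. This matrix arises from $p_{XY}$ by combining columns and rescaling rows. It is therefore positive, with coefficient at most $\tau$.

Given $(u,\bar z)$, the chain $X-W-V$ holds. Lemma 3 bounds Eq. (13) by
$$\frac{\tau}{1+\tau}\big[I(X:W|U\overline Z)+I(V:W|U\overline Z)\big].$$
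Each of these two informations is at most $I(XYUV:W|\overline Z)=I(XY:W|\overline Z)=K_C$.

(b) Given $(u,\bar z)$, put $Q(v|w)=\sum_xp(x|w,u,\bar z)\,Q_u(v|x)$. This channel again has coefficient at most $\tau$. Jensen's inequality and the chain $X-W-V$ give $\mathbb E\log Q_u(V|X)\le\mathbb E\log Q(V|W)$. Lemma 2 with $n=1$ and $A=W$ then bounds Eq. (13) by $\eta(\tau)H(W|U\overline Z)$. Finally, $H(W|U\overline Z)\le H(W|\overline Z)=K_C$.

(c) The rows of $p_{XY|\bar z}$ are nonnegative combinations of the rows $p(x,\cdot,z)$, so its coefficient is at most $\tau'$. Apply Lemma 3 for each $\bar z$, with $V=Y$ and $Q(y|x)=p(y|x,\bar z)$. This gives
$$K_D\le I(X:Y|\overline Z)\le\frac{2\tau'}{1+\tau'}\,I(XY:W|\overline Z).\qquad∎$$

Part (b) covers every distribution with $K_C=I(X:Y\!\downarrow\!Z)$, since Lemma 2 of Ref. [5] then provides an optimal $W$ that is a conditional common function. It also covers the distributions of Theorem 2, so its constant is optimal.

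To compare part (a) with Theorem 2, put $\kappa=\theta^{-1/2}=(1-\tau)/(1+\tau)$. For $0<\tau<1$, over all finite distributions with coefficient $\tau$ and $K_C>0$,
$$
\kappa\;\le\;\inf\Big(1-\frac{K_\to}{K_C}\Big)\;\le\;\log(1+\kappa)\;\le\;\kappa\log e .
$$

***Conclusions.*** No amount of public discussion turns more than a fraction $\log_2(1+\tau)$ of Eve's uncertainty about $X$ into key, and this fraction is optimal. For distributions with $K_C=H(X|Z)$, it is the exact Carnot efficiency of the secrecy cycle. Under one-way distillation, every finite distribution loses at least a fraction $\theta^{-1/2}$ of its key cost.

We do not know whether $K_D\le\log_2(1+\tau)K_C$ holds for all distributions under two-way communication. Theorem 2 shows that no smaller constant is possible, even when one honest party holds a bit.

# Supplemental Material

## A. Choice of the Erasure Probabilities

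Here we complete the proof of Lemma 2. Drop the index $i$, so that $0<\kappa<1$, $\tau=(1-\kappa)/(1+\kappa)$ and $\eta=\log\frac{2}{1+\kappa}$. We must choose $\xi(\cdot)$ so that the quantity $c$ in Eq. (8) is at most $\eta H(A)$.

**Case $H(A)\ge1$ or $H(A)=0$.** For a constant erasure probability $\xi$,
$$
c=(1-\xi)H(A)+\xi\log\frac{\xi}{\kappa}+(1-\xi)\log\frac{1-\xi}{1-\kappa}.
$$
If $H(A)=0$, take $\xi=\kappa$, which gives $c=0$. If $H(A)\ge1$, take $\xi=1-\tau$. Since $\tau\le\eta$,
$$c=\eta+\tau\,(H(A)-1)\le\eta H(A).$$

**Case $0<H(A)<1$.** The most likely value $a_0$ then has probability $1-\nu$ with $0<\nu<1/2$. Let $B$ be the indicator of $A\ne a_0$.

For $s\le0$, let $\alpha,\beta>0$ satisfy $\alpha/\beta=e^s$ and $\alpha^2+2\kappa\alpha\beta+\beta^2=1$. Choose $s$ so that
$$
\nu=\alpha(\alpha+\kappa\beta),\qquad 1-\nu=\beta(\beta+\kappa\alpha).
$$
These conditions amount to
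$$
\ell:=\ln\frac{\nu}{1-\nu}=\ln\frac{e^s+\kappa}{e^{-s}+\kappa}, \tag{14}
$$
which defines a smooth increasing bijection between $s\in(-\infty,0]$ and $\nu\in(0,1/2]$.

Erase with probability $\xi_B$, where
$$
\xi_1=\frac{\kappa(\alpha+\beta)}{\alpha+\kappa\beta},\qquad \xi_0=\frac{\kappa(\alpha+\beta)}{\beta+\kappa\alpha}.
$$
Let $\tilde S$ be the correspondingly erased version of $B$. It takes the values $\perp,1,0$ with probabilities $\kappa(\alpha+\beta)^2$, $(1-\kappa)\alpha^2$ and $(1-\kappa)\beta^2$. Whether or not an erasure occurs,
$$
\frac{p(\tilde S|B)^2}{p(\tilde S)\,\phi(S|A)^2}=\begin{cases}(\alpha+\kappa\beta)^{-2},&B=1,\\(\beta+\kappa\alpha)^{-2},&B=0.\end{cases}
$$
We also have $H(S)=H(\tilde S)+\nu(1-\xi_1)H(A|B=1)$ and $H(A)=h(\nu)+\nu H(A|B=1)$. Therefore
$$
c=\Gamma(\nu)+(1-\xi_1)\,[H(A)-h(\nu)],
$$
where
$$
\begin{aligned}
\Gamma(\nu)&=-2\nu\log(\alpha+\kappa\beta)-2(1-\nu)\log(\beta+\kappa\alpha)\\
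&=2h(\nu)+2\nu\log\alpha+2(1-\nu)\log\beta .
\end{aligned}
$$
Since $\alpha\le\beta$, we have $1-\xi_1=(1-\kappa)\alpha/(\alpha+\kappa\beta)\le\tau\le\eta$. It remains to show that $\Delta:=\eta h-\Gamma$ is nonnegative on $(0,1/2]$.

Differentiating the normalization gives $\nu\,d\alpha/\alpha+(1-\nu)\,d\beta/\beta=0$. Hence $\Gamma'=2h'+2s\log e$. By Eq. (14),
$$
\frac{d\ell}{ds}=\frac{2(1+\kappa\cosh s)}{1+\kappa^2+2\kappa\cosh s}.
$$
Since $h'=-\ell\log e$, it follows that $\Gamma''=h''\,(2-2\,ds/d\ell)$, and so
$$
\Delta''=h''\cdot\left(\eta-\frac{1-\kappa^2}{1+\kappa\cosh s}\right).
$$
The bracket decreases as $\nu$ increases, and $h''<0$. Thus for some $\nu_0\in[0,1/2]$, the function $\Delta$ is concave on $(0,\nu_0]$ and convex on $[\nu_0,1/2]$.

Direct substitution gives $\Delta(0^+)=\Delta(1/2)=\Delta'(1/2)=0$. On the convex part, $\Delta$ lies above its tangent at $1/2$, so $\Delta\ge0$ there. On the concave part, $\Delta$ is nonnegative at both ends and hence throughout. ∎

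## B. Calculation of the Key Cost in Theorem 2

For a nonnegative matrix $m$ of total mass $|m|$, let $I[m]$ be $|m|$ times the mutual information of $m/|m|$. Let $C[m]$ be $|m|$ times its Wyner common information, $\min_{X-W-Y}I(XY:W)$ [19]. Then $C[m]\ge I[m]$. We also write $H[x,y]=(x+y)\,h\big(\frac{x}{x+y}\big)$.

**Proposition 2.** *Every nonnegative $2\times2$ matrix satisfies*
$$C[m]\ge H[m_{00},m_{11}]-2\sqrt{m_{01}m_{10}}.$$

*Proof.* A chain $X-W-Y$ writes $m=\sum_wm^w$ with each $m^w$ of rank one. Conditioning on whether $X=Y$, and keeping only the term with $X=Y$, gives
$$|m|\,I(XY:W)\ge H[m_{00},m_{11}]-\sum_wH[m^w_{00},m^w_{11}].$$
The inequality $h(x)\le2\sqrt{x(1-x)}$ [20] and the rank-one property give
$$H[m^w_{00},m^w_{11}]\le2\sqrt{m^w_{00}m^w_{11}}=2\sqrt{m^w_{01}m^w_{10}}.$$
Sum over $w$ and apply the Cauchy–Schwarz inequality. ∎

**Proposition 3.** *For fixed $\epsilon$ and $\sigma<1$, the family of Theorem 2 has $K_C=tu$ for all sufficiently small $t$.*

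*Proof.* Let $q$ be the distribution of $XY$ given $Z=*$, and let $r_x$ be its distribution given $Z=x$. For any channel $\overline Z|Z$, each matrix $m=p(\cdot,\cdot,\bar z)$ has the form
$$m=s\,q+L_0r_0+L_1r_1,\qquad s=\Pr[Z=*,\overline Z=\bar z],\quad L_0,L_1\ge0.$$
We show that $C[m]\ge s$. Summing over $\bar z$ in Eq. (4) then gives $K_C\ge tu=H(X|Z)$, and the reverse inequality always holds.

The case $s=0$ is trivial. By homogeneity and symmetry we may assume $s=1$ and $L_0\ge L_1$. The blocks of $m$ with $F=0$ and $F=1$ are
$$
m^{(0)}=\frac{1-t}{1-tu}\begin{pmatrix}(1-\epsilon)L_0&\epsilon L_0\\ \epsilon L_1&(1-\epsilon)L_1\end{pmatrix},\qquad
m^{(1)}=\begin{pmatrix}\frac12+aL_0&bL_0\\ bL_1&\frac12+aL_1\end{pmatrix},
$$
where
$$a=\frac{t(1-\sigma)(1-\epsilon)}{1-tu},\qquad b=\frac{t\epsilon}{1-tu},\qquad a+b\le t.$$
For any chain $X-W-Y$ we have $I(XY:W)=I(F:W)+I(XY_0:W|F)$ and $I(F:W)\ge I(F:X)$. Moreover, $X-W-Y_0$ holds given $F$. Therefore
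$$
C[m]\ge|m|\,I(X:F)+I[m^{(0)}]+C[m^{(1)}]. \tag{15}
$$

Put $\gamma=1-h(\epsilon)>0$ and $\Lambda=2^{1+9/\gamma}$. Take $t$ so small that $t\le1/(2\Lambda)$ and $2b^2/a\le\gamma$. This is possible because $b^2/a=O(t)$. Concavity of mutual information in the input distribution gives
$$
I[m^{(0)}]\ge(1-t)\,2L_1\gamma\ge\gamma L_1. \tag{16}
$$
There are three cases.

(i) If $L_1\ge1/\gamma$, then Eqs. (15) and (16) give $C[m]\ge1$.

(ii) Suppose $L_1<1/\gamma$ and $L_0\ge\Lambda$. Under $m/|m|$,
$$\Pr[F=1|X=1]\ge\gamma/3,\qquad \Pr[F=1]\le t+1/L_0\le2^{-9/\gamma}.$$
The row $X=1$ has mass at least $1/2$. The binary divergence obeys $D(x\|y)\ge x\log(1/y)-1$. Hence $|m|\,I(X:F)\ge\frac12(3-1)=1$.

(iii) Suppose $L_0<\Lambda$, so that $aL_0\le1/2$. The function $H[x,y]$ increases in each argument, and $\partial_xH[x,\frac12]\ge\log\frac32>\frac12$ for $x\le1$. Proposition 2 and the arithmetic-geometric mean inequality give
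$$
C[m^{(1)}]\ge1+\tfrac12aL_0-2b\sqrt{L_0L_1}\ge1-\frac{2b^2}{a}L_1\ge1-\gamma L_1.
$$
Together with Eqs. (15) and (16), this gives $C[m]\ge1$. ∎

## C. Proof of Proposition 1

We keep the notation of Section B. For $\sigma=1$ the variable $Z$ is a function of $XY$. As noted in Ref. [16], the choice $U=Z$, $V=XY$ in Eq. (11) then gives
$$\Psi\ge\inf_J\,[\,I(X:Y|J)+I(XY:J|Z)\,].$$
For each value $j$ of $J$, put
$$m=p(\cdot,\cdot,j),\qquad s_x=\Pr[J=j,Z=*,X=x],\qquad L_x=\Pr[J=j,Z=x],$$
and let $P_x$ be the distribution of $XY$ given $J=j$ and $Z=x$. Then
$$
I(X:Y|J)+I(XY:J|Z)=tu+\sum_j\Big(I[m]+\sum_xL_xD(P_x\|r_x)-H[s_0,s_1]\Big).
$$
Since $\sum_j(s_0+s_1)=tu$, it suffices to prove the following. For each $\delta>0$ and all sufficiently small $t$, every choice of $s_x,L_x,P_x$ satisfies
$$
I[m]+\sum_xL_xD(P_x\|r_x)\ge H[s_0,s_1]-\delta(s_0+s_1). \tag{17}
$$

Suppose that Eq. (17) fails along a sequence $t\to0$. By homogeneity and symmetry, take $s_0+s_1=1$ and $L_0\ge L_1$. The left side is then below $1$. Also $H[s_0,s_1]>\delta$, so $s_0$ and $s_1$ are bounded away from zero.

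Let $n_x=L_xP_x(F=1)$. Since $r_x(F=1)\le t$, data processing gives
$$1>L_xD(P_x\|r_x)\ge n_x\log\frac{n_x}{e\,tL_x}.$$
Thus either $n_x\le\sqrt t\,L_x$ or $n_x\log\frac1{e\sqrt t}<1$. In both cases $n_x\le\sqrt t\,L_x+o(1)$. Pass to a subsequence on which $L_0$ and $L_1$ converge in $[0,\infty]$.

(i) If $L_1\to\infty$, then $D(P_x\|r_x)\to0$ for both $x$. The normalized rows of $m$ therefore converge to those of the binary symmetric channel. By concavity in the input distribution, $I[m]\ge2L_1(\gamma-o(1))\to\infty$.

(ii) If $L_1$ is bounded and $L_0\to\infty$, then under $m/|m|$ we have $\Pr[F=1]=(1+n_0+n_1)/|m|\to0$. The row $X=1$ has mass at least $s_1$, and $\Pr[F=1|X=1]\ge s_1/(s_1+L_1)$ stays away from zero. Hence $I[m]\ge|m|\,I(X:F)\to\infty$.

(iii) If both are bounded, then $n_0,n_1\to0$. The block of $m$ with $F=1$ differs from $\mathrm{diag}(s_0,s_1)$ by $o(1)$, so $I[m]\ge H[s_0,s_1]-o(1)$.

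Each case contradicts the failure of Eq. (17). Hence $\Psi\ge(1-\delta)H(X|Z)$ for all sufficiently small $t$. ∎
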